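# A SHORT PROOF OF THE LIMIT THEOREM FOR BRIDGE ESTIMATORS IN NEARLY SINGULAR DESIGNS

Claude

*Autonomous unpublished manuscript*

Knight and Fu (2000) and Knight (2008) give the limiting distribution of Bridge estimators in fixed-dimensional regression with i.i.d. errors and a nearly singular design. Under their conditions on the design and the tuning parameter, we prove this result for all exponents $\gamma>0$ by one finite-dimensional argument. Our statement restores a factor $\gamma$ missing from the printed limit for $\gamma>1$. It also makes explicit that the normalizing constants must diverge, which is automatic for a fixed sequence of predictors.

## 1. INTRODUCTION

Suppose that we observe

$$Y_i=\beta_0+x_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $\beta\in\mathbb R^p$ is fixed and the errors are independent and identically distributed (i.i.d.) with mean 0 and variance $\sigma^2\in(0,\infty)$. The predictors are nonrandom and satisfy $\sum_i x_i=0$, so the intercept plays no part in the estimation of $\beta$. The design is called nearly singular if the matrices

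$$C_n=\frac1n\sum_{i=1}^n x_ix_i^T \tag{2}$$

are invertible but have a singular limit $C$. As usual, the largest leverage is required to vanish:

$$h_n=\max_{1\le i\le n}x_i^T(nC_n)^{-1}x_i\to0. \tag{3}$$

Bridge estimators (Frank and Friedman, 1993) add a multiple of $\sum_j|\phi_j|^\gamma$ to the least squares criterion. They include ridge regression (Hoerl and Kennard, 1970) and the lasso (Tibshirani, 1996). Theorem 1 of Knight (2008), which goes back to Knight and Fu (2000), describes their behavior in nearly singular designs. Under rate conditions on $C_n-C$ and on the penalty, the rescaled estimation error converges to the minimizer of a random function on the null space of $C$. For unpenalized regression with nearly collinear predictors, see Phillips (2016).

The obstacle in the proof is that the rescaled criterion diverges off this null space. Knight (2008) treats it using epi-convergence in distribution and stochastic equi-lower semicontinuity (Knight, 1999), with separate tightness arguments for convex and nonconvex penalties.

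We use two comparisons instead. Comparing the estimator with the true parameter shows that the rescaled error is tight and approaches the null space. Comparing the estimator with *its own translates along the null space* cancels the divergent term exactly. What is left is an inequality between real random variables, which passes to the limit. No convergence of random functions or argmin theorem is needed, and the convex and nonconvex cases are handled together. The proof also shows that the limiting minimizer is almost surely unique.

The theorem and its proof are in Section 2. Section 3 deduces convergence of the first two moments under the same assumptions. It also shows that the epi-convergence asserted in Knight (2008) fails when $C\ne0$, and that the theorem does not carry over to the Akaike information criterion (AIC).

## 2. BRIDGE ESTIMATION UNDER NEAR SINGULARITY

Given $\gamma>0$ and constants $\lambda_n\ge0$, let $\hat\beta_n$ be any measurable choice of global minimizer of

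$$\sum_{i=1}^n(Y_i-x_i^T\phi)^2+\lambda_n\sum_{j=1}^p|\phi_j|^\gamma. \tag{4}$$

Write $N=\{v:Cv=0\}$. The rate condition on the design is that, for some positive constants $a_n\to\infty$,

$$D_n=a_n(C_n-C)\to D_0,\qquad v^TD_0v>0\ \text{ for all nonzero }v\in N. \tag{5}$$

Put $b_n=(n/a_n)^{1/2}$. For $v\in N$, the definitions and the Cauchy–Schwarz inequality give

$$\sum_{i=1}^n\frac{(v^Tx_i)^2}{b_n^2}=v^TD_nv\to v^TD_0v,\qquad \max_{i\le n}\frac{(v^Tx_i)^2}{b_n^2}\le h_n\,v^TD_nv\to0. \tag{6}$$

If the predictors come from one fixed sequence, possibly recentered for each $n$, then (6) forces $b_n\to\infty$. Indeed, take a nonzero $v\in N$. The numbers $v^Tx_i$ sum to 0 and do not all vanish, so some difference $v^T(x_i-x_k)$ is nonzero. This difference does not depend on $n$, so $\max_i|v^Tx_i|$ stays away from 0. We also allow arbitrary triangular arrays of predictors. For these, $b_n\to\infty$ has to be assumed (see Example 1).

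Define

$$A_n=a_nC_n=a_nC+D_n,\qquad W_n=\frac1{b_n}\sum_{i=1}^n\varepsilon_ix_i,$$

$$J_n(u)=\lambda_n\sum_{j=1}^p\big(|\beta_j+u_j/b_n|^\gamma-|\beta_j|^\gamma\big).$$

Substituting $\phi=\beta+u/b_n$ in (4) shows that $U_n=b_n(\hat\beta_n-\beta)$ minimizes

$$Z_n(u)=u^TA_nu-2u^TW_n+J_n(u). \tag{7}$$

This rescaling and the calculation of the limiting penalty come from Knight and Fu (2000). The closest precedent we know for the comparison with translates is the mixed-rates method of Radchenko (2008), which studies the criterion in one component while the other is held at its estimate. His limit theorem, like the argmax theorems of Kim and Pollard (1990) and Cox (2022), takes a functional limit theorem as a hypothesis, in addition to tightness and uniqueness. The other devices below are familiar. Step 2 combines a form of Finsler's lemma (cf. Debreu, 1952) with the "basic inequality" of penalized least squares (Bühlmann and van de Geer, 2011). Step 5 is the classical argument for generic uniqueness recalled by Drusvyatskiy and Lewis (2011); Cox (2020) gives more general uniqueness results.

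Besides Lindeberg's theorem and the basic rules for weak convergence of random vectors, we need one textbook fact: *a finite concave function on a Euclidean space is differentiable Lebesgue almost everywhere* (Rockafellar, 1970, Thm. 25.5). We write $|\cdot|$ for the Euclidean norm and set $\operatorname{sgn}(0)=0$.

**THEOREM 1.** *In model (1), suppose that each $C_n$ is invertible, that (3) and (5) hold with $C$ singular, and that $b_n\to\infty$ (which is automatic for a fixed sequence of predictors). Let $W$ be a centered normal vector with $\operatorname{Var}(v^TW)=\sigma^2v^TD_0v$ for $v\in N$. If $\hat\beta_n$ minimizes (4) and $\lambda_n/b_n^{\min(\gamma,1)}\to\lambda_0\in[0,\infty)$, then*

$$b_n(\hat\beta_n-\beta)\xrightarrow{d}\operatorname{argmin}\{Z(u):u\in N\},\qquad Z(u)=u^TD_0u-2u^TW+J(u),$$

*where the minimizer is almost surely unique and $J$ is given as follows.*

*(i) For $\gamma>1$,*
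$$J(u)=\gamma\lambda_0\sum_{j=1}^pu_j\operatorname{sgn}(\beta_j)|\beta_j|^{\gamma-1}.$$

*(ii) For $\gamma=1$,*
$$J(u)=\lambda_0\sum_{j=1}^p\{u_j\operatorname{sgn}(\beta_j)+|u_j|I(\beta_j=0)\}.$$

*(iii) For $\gamma<1$,*
$$J(u)=\lambda_0\sum_{j=1}^p|u_j|^\gamma I(\beta_j=0).$$

**Proof.** *Step 1: The penalty.* If $\beta_j=0$, the $j$th term of $J_n(u)$ is $(\lambda_n/b_n^\gamma)|u_j|^\gamma\ge0$. Otherwise it is $(\lambda_n/b_n)\,u_j\,q_j(u_j/b_n)$, where

$$q_j(t)=\frac{|\beta_j+t|^\gamma-|\beta_j|^\gamma}{t},\qquad q_j(0)=\gamma\operatorname{sgn}(\beta_j)|\beta_j|^{\gamma-1},$$

is a continuous function. Such a term can be negative only if $u_j/b_n$ lies in $[-2|\beta_j|,2|\beta_j|]$, where $q_j$ is bounded. In cases (i), (ii), and (iii), the pair $(\lambda_n/b_n,\lambda_n/b_n^\gamma)$ tends to $(\lambda_0,0)$, $(\lambda_0,\lambda_0)$, and $(0,\lambda_0)$, respectively. Hence there is a constant $K$ such that

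$$J_n\to J\ \text{ uniformly on bounded sets},\qquad J_n(u)\ge-K|u|\ \text{ for all }n,u. \tag{8}$$

*Step 2: Comparison with the origin.* Let $\|u\|_n=(u^TA_nu)^{1/2}$. There is a constant $L$ with $|u|\le L\|u\|_n$ for all $n$ and $u$. Otherwise, along a subsequence, there would be unit vectors $e_n\to e$ with $\|e_n\|_n\to0$. As $C$ is nonnegative definite, we would have

$$e^TCe=\lim\|e_n\|_n^2/a_n=0,\qquad e^TD_0e=\lim e_n^TD_ne_n\le\lim\|e_n\|_n^2=0.$$

The first relation puts $e$ in $N$, and the second then contradicts (5).

Since $W_n$ has covariance $\sigma^2A_n$, the vector $\xi_n=A_n^{-1/2}W_n$ satisfies $E|\xi_n|^2=p\sigma^2$. From $Z_n(U_n)\le Z_n(0)=0$ and (8),

$$\|U_n\|_n^2\le2U_n^TW_n+K|U_n|\le(2|\xi_n|+KL)\|U_n\|_n,$$

so that

$$|U_n|/L\le\|U_n\|_n\le2|\xi_n|+KL=O_p(1). \tag{9}$$

Thus $\{U_n\}$ is tight, and $U_n^TC_nU_n=\|U_n\|_n^2/a_n\xrightarrow{p}0$.

*Step 3: A convergent subsequence.* Let $\Pi$ be the orthogonal projection onto $N$. The restriction of $Z$ to $N$ involves only $\Pi W$, so we may assume $W=\Pi W$. For $v\in N$, we have $v^TW_n=\sum_ic_{ni}\varepsilon_i$ with $c_{ni}=v^Tx_i/b_n$. For each $\delta>0$, the Lindeberg sum is at most

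$$\Big(\sum_ic_{ni}^2\Big)\,E\Big[\varepsilon_1^2\,I\big(|\varepsilon_1|\max_i|c_{ni}|>\delta\big)\Big],$$

which tends to 0 by (6). Therefore $v^TW_n\xrightarrow{d}\mathcal N(0,\sigma^2v^TD_0v)$, and $\Pi W_n\xrightarrow{d}W$ by the Cramér–Wold device.

By tightness, every subsequence has a further subsequence along which $(U_n,\Pi W_n)$ converges in distribution. We work along it and denote the limit by $(U,W)$. Step 2 gives $U^TCU=0$, so $U\in N$ almost surely.

*Step 4: Comparison with translates.* Fix $v\in N$. Then $A_nv=D_nv$, and so

$$0\le Z_n(U_n+v)-Z_n(U_n)=2v^TD_nU_n+v^TD_nv-2v^T\Pi W_n+J_n(U_n+v)-J_n(U_n). \tag{10}$$

By (5), (8), and tightness, replacing $D_n$ and $J_n$ with $D_0$ and $J$ changes the right side by $o_p(1)$. The result is a fixed continuous function of $(U_n,\Pi W_n)$, which converges in distribution to $Z(U+v)-Z(U)$. Hence $Z(U+v)\ge Z(U)$ almost surely. With probability 1, this holds for all $v$ in a countable dense subset of $N$, and then for all $v\in N$ by continuity. Since $U+N=N$, the point $U$ minimizes $Z$ on $N$.

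*Step 5: Uniqueness.* For $w\in N$, set

$$m(w)=\min_{u\in N}\{u^TD_0u-2u^Tw+J(u)\}.$$

The minimum exists by (5), because $J$ is continuous and $J(u)\ge-K|u|$. As a minimum of affine functions, $m$ is concave. By (5), $W$ has a density on $N$, so $m$ is almost surely differentiable at $W$. If $u$ is any minimizer of $Z$ on $N$, then

$$m(W+t)\le m(W)-2u^Tt\qquad\text{for all }t\in N,$$

and differentiability forces $u=-\tfrac12\nabla m(W)$. The minimizer is therefore almost surely unique and is a Borel function of $W$. In particular, the law of $U$ does not depend on the subsequence, so the whole sequence $\{U_n\}$ converges to it. ■

Part (i) is printed in Knight (2008) without the factor $\gamma$. Germain and Roueff (2009, Rem. 8) noticed the same omission in the result of Knight and Fu (2000) for nonsingular designs. The following example confirms that both this factor and the divergence of $b_n$ are needed.

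**Example 1**

Take $p=2$, $a_n>1$, and

$$C_n=\begin{pmatrix}1&\rho_n\\ \rho_n&1\end{pmatrix},\qquad\rho_n=1-1/a_n.$$

For $n\ge3$, the centered array $x_i=\sqrt2\,C_n^{1/2}(\cos(2\pi i/n),\sin(2\pi i/n))^T$ has this Gram matrix, with $h_n=2/n$. The space $N$ is spanned by $e=(1,-1)^T/\sqrt2$, and $A_ne=D_0e=e$. For ridge regression ($\gamma=2$), minimizing (7) explicitly gives

$$e^TU_n=\frac{e^TW_n-(\lambda_n/b_n)\,e^T\beta}{1+\lambda_n/b_n^2}.$$

If $b_n\to\infty$, the limit is $e^TW-\lambda_0e^T\beta$, in agreement with part (i). Omitting $\gamma$ would halve the bias. If instead $a_n=n$ and $\lambda_n=\lambda_0>0$, then $b_n=1$ and all the other hypotheses hold, but the limiting variance is $\sigma^2/(1+\lambda_0)^2$ rather than $\sigma^2$.

## 3. FURTHER REMARKS

### 3.1. Convergence of Bias and Variance

Under the assumptions of Theorem 1, the mean and covariance matrix of $b_n(\hat\beta_n-\beta)$ converge to those of the limit.

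To see this, write $t^T\xi_n=\sum_ic_{ni}\varepsilon_i$ with $c_{ni}=t^T(nC_n)^{-1/2}x_i$. Then $\sum_ic_{ni}^2=|t|^2$ and $\max_ic_{ni}^2\le h_n|t|^2$, so $\xi_n\xrightarrow{d}\mathcal N(0,\sigma^2I)$ as in Step 3. The nonnegative variables $|\xi_n|^2$ have the same mean as their weak limit, and are therefore uniformly integrable. By (9), so are the variables $|U_n|^2$, and the moments converge (Billingsley, 1999, Thms. 3.5 and 3.6).

### 3.2. The Criterion Near the Null Space

The proof in Knight (2008) asserts that $Z_n$ epi-converges in distribution to the function equal to $Z$ on $N$ and to $+\infty$ elsewhere. By the definition given there, this would require

$$P\Big[\inf_{R\cap N}Z>-1\Big]\le\liminf_{n\to\infty}P\Big[\inf_RZ_n>-1\Big] \tag{11}$$

for every closed cube $R$ centered at 0.

Suppose that the assumptions of Theorem 1 hold with $C\neq0$, and choose $t$ with $t^TCt=1$. By (8) and the normal limit of $\xi_n$,

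$$Z_n(t/\sqrt{a_n})=t^TC_nt-2t^TC_n^{1/2}\xi_n+o(1)\xrightarrow{d}\mathcal N(1,4\sigma^2).$$

Since $t/\sqrt{a_n}\to0$, the right side of (11) is at most $P[\mathcal N(1,4\sigma^2)>-1]<1$ for every such cube. The left side tends to 1 as $R$ shrinks to 0. Thus (11) fails for small cubes.

The reason is that fitting the well-identified directions lowers the criterion by an amount of order 1, while moving $u$ by only $O_p(a_n^{-1/2})$. This contribution is common to $Z_n(U_n+v)$ and $Z_n(U_n)$, so it cancels in (10).

### 3.3. Model Selection Penalties

Step 4 uses continuity of the limiting penalty, and the conclusion can fail without it. Take the design of Example 1 with $b_n\to\infty$, $\beta_0=0$, $\beta=0$, and standard normal errors. Let $\hat\beta_n$ minimize the AIC,

$$n\ln\Big[\frac1n\sum_{i=1}^n(Y_i-x_i^T\phi)^2\Big]+2\sum_{j=1}^2I(\phi_j\ne0).$$

The variables $\eta_1=(1,1)\xi_n/\sqrt2$ and $\eta_2=e^T\xi_n$ are independent and standard normal. Either predictor alone reduces the residual sum of squares by $\eta_1^2+o_p(1)$, and the two together reduce it by $\eta_1^2+\eta_2^2$. Relative to the empty model, the corresponding AIC values are $2-\eta_1^2$ and $4-\eta_1^2-\eta_2^2$, up to $o_p(1)$.

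A fit with one predictor is $O_p(n^{-1/2})=o_p(b_n^{-1})$, whereas $b_n$ times the full fit is $A_n^{-1/2}\xi_n=\eta_2e+o_p(1)$. Consequently,

$$b_n\hat\beta_n\xrightarrow{d}\eta_2\,e\,I(\eta_2^2>2,\ \eta_1^2+\eta_2^2>4).$$

The formal analogue of Theorem 1, stated as Theorem 2 in Knight (2008), minimizes $s^2-2s\eta_2+4I(s\ne0)$ over $u=se$. This gives $\eta_2\,e\,I(\eta_2^2>4)$, which has a strictly larger atom at 0. That analogue therefore does not hold as stated: under a discontinuous penalty, the well-identified directions can influence the limiting distribution.
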